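# A square-root barrier for invex equilibrium problems on compact invex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wan and Zou solve bilevel invex equilibrium problems with the help of auxiliary convex sets. Their kernels have the form $\eta(z,y)=P(y)(z-y)$, where $P$ is a continuous field of projections. We ask whether the convex sets can be discarded when the feasible set is compact and invex. In Hilbert space they cannot. We construct a compact invex set, a continuous field of rank-one projections and a linear $\eta$-pseudomonotone operator for which neither the Hartman–Stampacchia nor the Minty problem has a solution. Along $\eta$-segments this field has modulus of continuity $O(\sqrt t)$. The rate is exact: for continuous fields of finite-rank projections in a Banach space, a modulus $o(\sqrt t)$ along $\eta$-segments yields an equilibrium for every continuous, positively homogeneous and generalized subodd bifunction. If $P^2=P$ is relaxed to $P^2=cP$, for any $c\in(0,1)$, existence already fails for smooth kernels in the plane. The same limits hold for bilevel problems with a pseudomonotone and preinvex lower level.

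**Keywords** Invex equilibrium problem · Bilevel problem · Projection kernel · Nonexistence · Modulus of continuity · KKM mapping

## 1 Introduction

By the theorem of Hartman and Stampacchia [7], a continuous variational inequality on a compact convex set is solvable. Blum and Oettli [2] developed the corresponding theory of equilibrium problems, and Moudafi [11] considered a bilevel version. In the invex equilibrium problem of Noor [12], the direction $z-y$ is replaced by a kernel $\eta(z,y)$. The feasible set $K$ is then only required to be *invex*, that is, $y+t\eta(z,y)\in K$ for $y,z\in K$ and $t\in[0,1]$. The problems of Hartman–Stampacchia type and of Minty type ask for $y\in K$ such that, respectively,

$$\Psi(y,\eta(z,y))\ge0,\quad\forall z\in K,\tag{1.1}$$

$$\Psi(z,-\eta(z,y))\le0,\quad\forall z\in K.\tag{1.2}$$

Let $S_{HS}$ and $S_M$ be their solution sets. The bilevel problem (HSBEP) of Chen, Wan and Zou [3] is (1.1) with $(\Phi,S_{HS})$ in place of $(\Psi,K)$. Similarly, (MBEP) is (1.2) with $(\Phi,S_M)$. Their solution sets are denoted by $\aleph_{HS}$ and $\aleph_M$.

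The existence theorem [3, Theorem 2.1], which builds on Guu and Li [6], is set in $R^n$. Its kernel is affine in the first argument, continuous in the second and zero on the diagonal, and it satisfies

$$\eta(y+t\eta(z,y),y)=t\eta(z,y).\tag{1.3}$$

Convexity is still present in that theorem. The hypotheses are imposed on a convex set containing $K$, and each level has a compact convex coercivity set. According to [3, Remark 2.2], the larger set is introduced because the KKM theorem cannot be applied on $K$ directly. Topological results for nonconvex domains, such as those of Ben-El-Mechaiekh and Kryszewski [1] (see also [10]), work with neighbourhood retracts of nonzero Euler characteristic. They do not fill this gap, since the product of any compact set with a segment is invex for a kernel of the above kind.

We therefore ask whether the hypotheses on the kernel give existence on a compact invex set without any auxiliary convex set. We prove the following.

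- In Hilbert space the answer is negative, even for a linear $\eta$-pseudomonotone operator and a kernel that is $\frac12$-Hölder along $\eta$-segments (Theorem 2.1).
- For finite-rank kernels, any better modulus along $\eta$-segments gives existence for continuous, positively homogeneous and generalized subodd bifunctions, with no monotonicity (Theorem 2.2).
- Existence fails in $R^2$ if the right side of (1.3) is multiplied by any $c\in(0,1)$ (Theorem 2.3).

We know of no earlier counterexample satisfying all these hypotheses on the kernel, and of no earlier threshold of this kind.

Two restrictions should be kept in mind. First, the example at the critical modulus is infinite-dimensional, and we do not decide whether mere continuity suffices in $R^n$. Second, [3] assumes that $\Psi(z,-\eta(z,\cdot))$ and $\Phi(z,-\eta(z,\cdot))$ are preinvex, in order to show that the solution sets are invex. We impose this only on the lower level of a bilevel problem.

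Throughout, $E$ is a real Banach space and $K\subseteq E$ is nonempty and compact.

**Definition 1.1** A *projection kernel* on $K$ is a map $\eta(z,y)=P(y)(z-y)$ such that $K$ is invex with respect to $\eta$, each $P(y)$ is a bounded linear projection of finite rank, and $P$ is continuous on $K$ in operator norm. We put

$$\pi_yz=y+\eta(z,y),\qquad K_y=\pi_y(K)\subseteq K,$$

and define the *modulus along $\eta$-segments* by

$$\omega(t)=\sup\{\|P(x)-P(y)\|:\ y\in K,\ x\in K_y,\ \|x-y\|\le t\}.$$

The affine map $\pi_y$ fixes $K_y$ pointwise, and $K_y$ is star-shaped about $y$.

**Remark 1.1** On a compact invex set, every kernel of [3, Theorem 2.1] is a projection kernel. Indeed, translate $K$ so that it contains $0$, and take $E=\operatorname{span}(K-K)$. Affinity and $\eta(y,y)=0$ give $\eta(z,y)=P(y)(z-y)$. Invexity gives $P(y)E\subseteq E$, continuity in the second argument gives continuity of $P$, and (1.3) says that $P(y)^2=P(y)$.

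**Definition 1.2** A bifunction $\Psi:K\times E\to R$ is called

(i) *admissible* if it is continuous, positively homogeneous in the second argument, and generalized subodd, the last meaning that $\sum_j\Psi(x,d_j)\ge0$ whenever $\sum_jd_j=0$;

(ii) *$\eta$-pseudomonotone* if $\Psi(y,\eta(x,y))\ge0$ implies $\Psi(x,-\eta(x,y))\le0$ for $x,y\in K$.

For example, $\langle F(x),d\rangle$ is admissible for every continuous $F:K\to E^*$.

**Definition 1.3** A function $f:K\to R$ is *preinvex* (invex, in the terminology of [3]) if $f(y+t\eta(z,y))\le(1-t)f(y)+tf(z)$ for $y,z\in K$ and $t\in[0,1]$.

**Lemma 1.1** (Fan [5]) *Let $D\subseteq E$ be nonempty, compact and convex, and let $\Gamma(x)\subseteq D$ be closed for each $x\in D$. If the convex hull of every finite set $\{x_j\}\subseteq D$ lies in $\bigcup_j\Gamma(x_j)$, then $\bigcap_{x\in D}\Gamma(x)\ne\emptyset$.*

## 2 Main results

We begin with the counterexample. Its points are measures on a torus. Each point lies on a segment ending at a Dirac mass, and a step towards that Dirac mass moves the target ahead. The difficulty is to find, for every segment, an affine projection of the whole set onto it. Lemma 2.2 provides the inequalities needed for this.

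For a probability measure $\rho$ on $[0,\infty)$ and $h\in[0,1]$, put

$$T_h\rho=h\delta_h+(1-h)\rho(\cdot-h).$$

Let $\mathcal R_0$ consist of the measures $T_{h_1}\cdots T_{h_k}\delta_1$ with $k\ge0$ and $h_j\in(0,1)$, and let $\mathcal R$ be its weak closure. The weights of these measures are of the familiar stick-breaking form (cf. [13]). Their atoms are the partial sums of $h_1,\dots,h_k,1$. This gives a *renewal property*: if $r$ is $0$ or an atom of $\rho\in\mathcal R_0$, then the restriction of $\rho$ to $(r,\infty)$ is a nonnegative multiple of a member of $\mathcal R_0$ translated by $r$.

Fix

$$\varepsilon=10^{-4},\qquad a=\varepsilon^2,\qquad L=\varepsilon^{-4},$$

and write $|\xi|_L$ for the distance from $\xi$ to $LZ$.

**Lemma 2.1** *(i) The set $\mathcal R$ is weakly compact and invariant under every $T_h$. For $\rho\in\mathcal R$ and $t>0$,*

$$\int r\,d\rho=1,\qquad\int r^2d\rho\le2,\qquad\rho([0,t])\le t,\qquad\rho([t,\infty))\le1/t.$$

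*(ii) If the largest atom of $\sigma\in\mathcal R_0$ has mass $1-u$, then for $t>0$ and $\xi\in R$,*

$$\sigma\{|r-1|>\tfrac1{50}\}\le100u,\qquad\sigma\{r\ge t+2\}\le\frac{100u}t,\qquad\sigma\{|r-\xi|_L>\tfrac18\}\ge\frac u2.$$

*Proof* (i) The first three relations hold for $\delta_1$. If they hold for $\rho$, then $T_h\rho$ has mean $h^2+(1-h)(1+h)=1$ and second moment at most $h^2+(1-h)(2+2h)\le2$. Its mass in $[0,t]$ is zero for $t<h$, and at most $h+(t-h)$ otherwise.

The second moment bound gives compactness and lets the mean pass to weak limits. The two inequalities also pass to weak limits. The fourth relation is Markov's inequality. Invariance holds because $T_0\rho=\rho$, $T_1\rho=\delta_1$, and each $T_h$ is weakly continuous.

(ii) The first two bounds are immediate if $u\ge1/100$. Otherwise let $r_*$ be the position of the largest atom. By (i), $1-u\le r_*\le1/(1-u)$. Hence $|r_*-1|\le1/50$, which gives the first bound. The mass beyond $r_*$ is at most $u$, so the renewal property and Markov's inequality give the second.

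For the third, let $A=\{r:|r-\xi|_L\le1/8\}$. We may assume that $A$ contains an atom, and we let $r_0$ be the first one. The interval $(r_0+\frac14,r_0+4]$ misses $A$. By renewal and (i), it carries at least half of the mass beyond $r_0$. All atoms before $r_0$ also miss $A$. Thus $\sigma(A^c)\ge(1-\sigma\{r_0\})/2\ge u/2$. □

Let $N$ be the continuous $L$-periodic function which, on $[-L/2,L/2]$, equals

- $0$ on $[\frac{15}{16},\frac{17}{16}]$,
- $1$ on $[-10,\frac78]\cup[\frac98,10]$,
- $2$ for $|\xi|\ge11$,

and is affine on the remaining intervals. It is $16$-Lipschitz. Define

$$G(\xi)=\begin{cases}\varepsilon^{|\xi|_L/a},&|\xi|_L\le a,\\ \varepsilon N(\xi),&\text{otherwise.}\end{cases}$$

Then $G(0)=1$ and $\varepsilon N\le G\le1$, and $G$ is piecewise smooth and $\varepsilon^{-3}$-Lipschitz. Convexity of the exponential and subadditivity of $\min\{|\xi|/a,1\}$ give

$$G(\xi)\le1-\frac{|\xi|}{2a}\quad(|\xi|\le a),\qquad G(\xi+r)\ge G(\xi)G(r)\quad(|\xi|,|r|\le\tfrac14).\tag{2.1}$$

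**Lemma 2.2** *For $\rho\in\mathcal R$, put $g(\xi)=\int G(\xi+r)\,d\rho(r)$ and $\gamma=\gamma(\rho)=g(0)$. Then*

*(i) $\gamma\le1.2\varepsilon$, and $g(\xi)\ge1.8\varepsilon$ whenever $|\xi|_L\ge21$;*

*(ii) for every $\xi\in R$,*

$$g(\xi)\ge\gamma G(\xi),\qquad1-g(\xi)\ge\gamma(1-G(\xi)).\tag{2.2}$$

*Proof* By continuity and periodicity, we may assume that $\rho\in\mathcal R_0$ and $|\xi|\le L/2$.

(i) Splitting the integral at $a$, $10$ and $L/2$ gives

$$\gamma\le a+\varepsilon+\varepsilon/10+2/L\le1.2\varepsilon.$$

If $|\xi|\ge21$, then $G(\xi+r)=2\varepsilon$ for $r\in[0,10]$, and this interval has mass at least $0.9$.

(ii) Write $g=g_1+g_2$, where the integrals are over $[0,a]$ and $(a,\infty)$, respectively. By renewal, the restriction $\rho_2$ of $\rho$ to $(a,\infty)$ equals $m\sigma(\cdot-\tau)$, with $m>0$, $\sigma\in\mathcal R_0$ and $0\le\tau\le a$. Let $1-u$ be the largest atomic mass of $\sigma$, and put $\beta=mu$. We claim that

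$$g_2(0)\le2000\varepsilon\beta,\qquad g_2(\xi)\ge g_2(0)-2000\varepsilon\beta|\xi|,\tag{2.3}$$

$$g_2(\xi)\ge\varepsilon\beta/2,\qquad\int(1-G(\xi+r))\,d\rho_2(r)\ge\beta/4.\tag{2.4}$$

Since $a+\frac1{50}<\frac1{16}$, Lemma 2.1(ii) gives $\rho_2\{G>0\}\le100\beta$. It also gives $\rho_2([L/2,\infty))\le400\beta\varepsilon^4$. For $a<r<L/2$,

$$G(r)=\varepsilon N(r)\le2\varepsilon,\qquad G(\xi+r)\ge\varepsilon N(\xi+r)\ge G(r)-16\varepsilon|\xi|.$$

For $r\ge L/2$, use $G\le1$ and the Lipschitz constant $\varepsilon^{-3}$. Where $G(r)=0$, use $G(\xi+r)\ge G(r)$. Integration yields (2.3).

Next, $G(\xi+r)\ge\varepsilon$ if $|\xi+r-1|_L>\frac18$, and $G(\xi+r)\le\frac12$ if $|\xi+r|_L>\frac18$. So (2.4) follows from the last bound of Lemma 2.1(ii).

*Case 1: $|\xi|\le\frac14$.* By (2.1), $g_1(\xi)\ge G(\xi)g_1(0)$. If $|\xi|\le a$, then (2.3), the bound $\varepsilon\beta\le2g_2(0)$ from (2.4), and (2.1) give

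$$g_2(\xi)\ge(1-4000|\xi|)g_2(0)\ge G(\xi)g_2(0).$$

If $|\xi|>a$, then $G(\xi)=\varepsilon$, and

$$g_2(\xi)\ge\varepsilon\beta/2\ge2000\varepsilon^2\beta\ge G(\xi)g_2(0).$$

This proves the first inequality in (2.2). For the second, $G(\xi+r)\le\frac12$ on $\frac13<r<L/2$, which has mass at least $\frac12$. Hence $1-g(\xi)\ge\frac14\ge\gamma$.

*Case 2: $|\xi|>\frac14$.* Let $1-u'$ be the largest atomic mass of $\rho$. The set $\{r:|\xi+r-1|_L>\frac18\}$ contains $\{|r-1|\le\frac1{50}\}$. By Lemma 2.1(ii), its mass is at least $\max\{u'/2,1-100u'\}\ge1/201$. Therefore

$$g(\xi)\ge\varepsilon/201\ge2.4\varepsilon^2\ge\gamma G(\xi).$$

For $0\le r\le a$ we have $|G(\xi+r)-G(\xi)|\le16\varepsilon r$ and $G(\xi)\le\frac12$. By (2.1),

$$1-G(\xi+r)\ge(1-32\varepsilon r)(1-G(\xi))\ge G(r)(1-G(\xi)).$$

Integrate this over $[0,a]$, and add $\int(1-G(\xi+r))\,d\rho_2\ge\beta/4\ge g_2(0)$. The second inequality in (2.2) follows. □

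**Theorem 2.1** *There exist a compact subset $K$ of a separable Hilbert space $H$, a projection kernel $\eta$ on $K$ with projections of rank one, and a bounded skew-adjoint operator $F$ of rank two, such that for $\Psi(x,d)=\langle Fx,d\rangle$:*

*(i) $\omega(t)\le C\sqrt t$ for some $C$ and all $t>0$;*

*(ii) $\Psi$ is admissible and $\eta$-pseudomonotone;*

*(iii) there is $\alpha>0$ such that every $y\in K$ admits $z\in K$ with*

$$\Psi(y,\eta(z,y))\le-\alpha/2,\qquad\Psi(z,-\eta(z,y))\ge\alpha/2.$$

*In particular, $S_{HS}=S_M=\emptyset$.*

*Proof* *Step 1: the space.* Let $X=R^2/LZ^2$, $e=(1,\sqrt2)$ and $\alpha=2\pi/L$. For a finite signed measure $\mu$ on $X$, put

$$\hat\mu(j,k)=\int\exp\big(i\alpha(jx_1+kx_2)\big)\,d\mu(x),\qquad\|\mu\|^2=\sum_{j,k\in Z}\frac{|\hat\mu(j,k)|^2}{(1+j^2)(1+k^2)}.$$

Let $H$ be the completion in this norm. By dominated convergence, a weakly convergent sequence of measures with bounded total variation converges in $H$.

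For $p\in X$, let $\ell_p(\mu)=\int G(p_1-x_1)\,d\mu(x)$. Since $G$ is continuous and piecewise $C^2$, its Fourier coefficients are $O((1+j^2)^{-1})$. By the Cauchy–Schwarz inequality, the $\ell_p$ extend to uniformly bounded functionals on $H$. The estimate $\sum_j\min\{1,j^2t^2\}/(1+j^2)=O(t)$ also gives

$$\|\delta_p-\delta_q\|+\|\ell_p-\ell_q\|\le C\operatorname{dist}(p,q)^{1/2}.\tag{2.5}$$

*Step 2: the set.* For $p\in X$, $\rho\in\mathcal R$ and $0\le\kappa\le\gamma/(1-\gamma)$, where $\gamma=\gamma(\rho)$, define

$$\nu=\nu(p,\rho)=\int\delta_{p-re}\,d\rho(r),\qquad Y(p,\rho,\kappa)=(1+\kappa)\nu-\kappa\delta_p.$$

Note that $\kappa\le1$. The parameter set is compact and $Y$ is continuous, so its image $K\subseteq H$ is compact.

We show that $Y$ is injective. The map $r\mapsto p-re$ is injective on $R$ and $\rho\{0\}=0$, so $\nu\{p\}=0$. The Jordan decomposition of $Y(p,\rho,\kappa)$ therefore determines $\kappa$ and $\nu$. Suppose that $\nu(p,\rho)=\nu(p',\rho')$. Then the two orbits meet, so $p'=p+\tau e$ for some $\tau$, and $\rho'=\rho(\cdot-\tau)$. Both measures have mean $1$, so $\tau=0$.

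By compactness, the parameters $(p,\rho,\kappa)$ are continuous functions of $y\in K$.

*Step 3: the kernel.* Let $y=Y(p,\rho,\kappa)$, and put

$$b=\frac{\nu-\gamma\delta_p}{1-\gamma},\qquad P(y)d=\ell_p(d)(\delta_p-b)=\ell_p(d)\frac{\delta_p-\nu}{1-\gamma}.$$

Since $\ell_p(\delta_p)=1$ and $\ell_p(\nu)=\gamma$, we have $\ell_p(b)=0$. Thus $P(y)$ is a rank-one projection. It is norm continuous in $y$ by Step 2 and (2.5).

The segment $[b,\delta_p]$ consists of the points $x_h=(1-h)\nu+h\delta_p$ with $-\gamma/(1-\gamma)\le h\le1$. It contains $y=x_{-\kappa}$. It lies in $K$, because

$$x_h=Y(p,\rho,-h)\quad(h\le0),\qquad x_h=Y(p+he,T_h\rho,0)\quad(h\ge0).\tag{2.6}$$

For any $q\in X$ and $\xi=q_1-p_1$, the inequalities (2.2) give

$$\ell_q(b)=\frac{g(\xi)-\gamma G(\xi)}{1-\gamma}\in[0,1],\qquad\ell_q(\delta_p)=G(\xi)\in[0,1].$$

The segments $[b,\delta_p]$ cover $K$, so every $\ell_q$ maps $K$ into $[0,1]$. Consequently, for $z\in K$,

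$$y+P(y)(z-y)=b+\ell_p(z)(\delta_p-b)\in[b,\delta_p].$$

Hence $K$ is invex with respect to $\eta(z,y)=P(y)(z-y)$, and $K_y=[b,\delta_p]$.

*Step 4: the modulus.* Let $\zeta(\mu)=\hat\mu(1,0)$, which extends continuously to $H$. The moment bounds of Lemma 2.1 give

$$\zeta(\delta_p-\nu)=\exp(i\alpha p_1)\int\big(1-\exp(-i\alpha r)\big)\,d\rho=i\alpha\exp(i\alpha p_1)(1+\theta),\quad|\theta|\le\alpha.\tag{2.7}$$

In particular, $\|\delta_p-\nu\|\ge\alpha/2$.

Let $x_h\in K_y$ with $\|x_h-y\|\le t$. If $h\le0$, then $P(x_h)=P(y)$. If $h>0$, then $h\le2t/\alpha$. By (2.6), the data defining $P(x_h)$ are

$$p'=p+he,\qquad\nu'=\nu+h(\delta_p-\nu),\qquad\gamma'=\ell_{p'}(\nu').$$

By (2.5), $\delta_{p'}$, $\ell_{p'}$, $\nu'$ and $\gamma'$ differ from $\delta_p$, $\ell_p$, $\nu$ and $\gamma$ by $O(\sqrt h)$, uniformly in $y$. Since $\gamma,\gamma'\le1.2\varepsilon$, this proves (i).

*Step 5: the operator.* Put

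$$\Psi(x,d)=-\operatorname{Im}\big(\overline{\zeta(x)}\,\zeta(d)\big).$$

This is a bounded alternating bilinear form of rank two. It defines $F$ and is admissible.

Keep $y=Y(p,\rho,\kappa)$, and let $x=Y(q,\sigma,\kappa')$ be any point of $K$. Applying (2.7) to $(q,\sigma)$ gives $|\zeta(x)-\exp(i\alpha q_1)|\le3\alpha$. If $|q_1-p_1|_L\le21$, then $\zeta(x)=\exp(i\alpha p_1)(1+\theta')$ with $|\theta'|\le24\alpha$, and therefore

$$\Psi(x,\delta_p-\nu)=-\alpha\operatorname{Re}\big((1+\overline{\theta'})(1+\theta)\big)\le-\alpha/2.\tag{2.8}$$

This holds in particular for $x=y$. If instead $|q_1-p_1|_L>21$, Lemma 2.2(i) gives

$$\ell_p(x)\ge1.8\varepsilon(1+\kappa')-2\varepsilon\kappa'\ge1.6\varepsilon>\gamma\ge\ell_p(y).\tag{2.9}$$

Now $\eta(x,y)=s(\delta_p-\nu)$, where $s=(\ell_p(x)-\ell_p(y))/(1-\gamma)$. Suppose that $\Psi(y,\eta(x,y))\ge0$. By (2.8) at $y$, we have $s\le0$. This excludes (2.9), so (2.8) holds at $x$, and

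$$\Psi(x,-\eta(x,y))=|s|\,\Psi(x,\delta_p-\nu)\le0.$$

This proves (ii).

Finally, take $z=\delta_p\in K$. Then $\eta(z,y)=z-y=(1+\kappa)(\delta_p-\nu)$, so $\Psi(y,\eta(z,y))\le-\alpha/2$. Since $\Psi$ is alternating, $\Psi(z,y-z)=-\Psi(y,z-y)\ge\alpha/2$. This proves (iii). □

**Remark 2.1** The square-root bound is asserted along $\eta$-segments. On the whole of $K$ we assert only continuity of $P$. The mechanism is akin to Whitney's function that is not constant on an arc of critical points [14]: along a $\frac12$-Hölder curve, second-order errors add up to a first-order effect.

We next show that Theorem 2.1(i) cannot be improved. The tool is transport by products of nearby projections. This is classical; see Kato [9] for pairs of projections and [8] for parallel translation. The same quadratic cancellation underlies the quantum Zeno effect, where an exponent $\frac12$ is also critical [4]. Here we choose the path of the transport so that the KKM theorem can be applied on a single set $K_{y_0}$.

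**Lemma 2.3** *Let $\eta$ be a projection kernel on $K$, and let $E_0$ be the closed span of $K-K$. There is $M\ge1$ such that every finite product of operators $P(y)$, $y\in K$, has norm at most $M$ on $E_0$.*

*Proof* Let $B$ be the closed convex hull of $K-K$. Since $P(y)(z-z')=\pi_yz-\pi_yz'$, every $P(y)$ preserves $B$ and $E_0$. We work in $E_0$.

Fix $y$. The symmetric convex set $P(y)B$ spans the finite-dimensional space $P(y)E_0$. Hence there is $m_y$ with $P(y)d\in m_y\|d\|B$ for all $d\in E_0$. If $\|P(x)-P(y)\|\le\frac12$, then $A=I-P(x)+P(y)$ satisfies $\|A^{-1}\|\le2$ and $P(x)A=P(x)P(y)$. Thus

$$P(x)d=P(x)P(y)A^{-1}d\in2m_y\|d\|B.$$

By compactness, all the $P(x)$ map the unit ball into one fixed multiple of $B$. Further factors preserve this bounded set. □

**Lemma 2.4** *Let $\eta$ be a projection kernel on $K$ with*

$$\liminf_{t\to0^+}\omega(t)/\sqrt t=0.\tag{2.10}$$

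*Fix $y_0\in K$ and $\vartheta>0$, and put $D=K_{y_0}$. There are affine maps $U_w,V_w$, $w\in D$, such that, with $y(w)=U_ww$:*

*(i) $(w,z)\mapsto U_wz$ is continuous, $y(w)\in K$, $U_w(K)\subseteq K_{y(w)}$ and $V_w(K)\subseteq D$;*

*(ii) $\|V_wU_wz-\pi_{y_0}z\|\le\vartheta$ and $\|U_wV_wz-\pi_{y(w)}z\|\le\vartheta$ for all $z\in K$.*

*Proof* We may assume that $\Delta=\operatorname{diam}K>0$. Fix an integer $m\ge1$. For $w\in D$, let $w_j=y_0+\frac jm(w-y_0)\in D$. Define recursively, for $0\le j<m$,

$$U^0=\pi_{y_0},\qquad y_{j+1}=U^jw_{j+1},\qquad U^{j+1}=\pi_{y_{j+1}}U^j.$$

By induction, $U^j(K)\subseteq K_{y_j}$ and $U^jw_j=y_j$. Hence $y_{j+1}\in K_{y_j}$, and Lemma 2.3 gives

$$\|y_{j+1}-y_j\|=\|U^jw_{j+1}-U^jw_j\|\le M\Delta/m.$$

Write $\pi_j=\pi_{y_j}$, and set $U_w=\pi_m\cdots\pi_0$ and $V_w=\pi_0\cdots\pi_m$. Then $y(w)=y_m$, and (i) holds.

Both $\pi_j$ and $\pi_{j+1}$ fix $y_{j+1}$. With that point as origin, they are the linear projections $P(y_j)$ and $P(y_{j+1})$. Any two projections satisfy $PQP=P-(P-Q)^2P$. Therefore

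$$\|\pi_j\pi_{j+1}\pi_jz-\pi_jz\|\le\Delta\,\omega(M\Delta/m)^2,\quad\forall z\in K,$$

and the same holds with $j$ and $j+1$ interchanged.

Shorten the products $V_wU_w=\pi_0\cdots\pi_m\cdots\pi_0$ and $U_wV_w=\pi_m\cdots\pi_0\cdots\pi_m$ from the middle, in $m$ steps. Each error lies in $E_0$, so the outer factors enlarge it by at most $M$. Both quantities in (ii) are therefore at most $mM\Delta\,\omega(M\Delta/m)^2$. For $m=\lceil M\Delta/t\rceil$, this is at most $M\Delta(M\Delta/t+1)\omega(t)^2$. By (2.10), it is below $\vartheta$ for a suitable $t$. □

**Theorem 2.2** *Let $\eta$ be a projection kernel on $K$ satisfying (2.10). Then every $K_y$ is convex, and (1.1) has a solution for every admissible $\Psi$.*

*Proof* We use the notation of Lemma 2.4. Let $w,w'\in D$ and $x\in[w,w']$. The point $U_wx$ lies on the segment from $y(w)$ to $U_ww'\in K_{y(w)}$, so it belongs to $K$. Hence $V_wU_wx\in D$. The affine map $V_wU_w$ moves $w$ and $w'$, and therefore also $x$, by at most $\vartheta$. Since $D$ is compact and $\vartheta$ is arbitrary, $x\in D$. Thus $D$ is convex.

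For $x\in D$, define the closed set

$$\Gamma(x)=\{w\in D:\ \Psi(y(w),U_wx-y(w))\ge0\}.$$

Let $w=\sum_jt_jx_j$ be a convex combination of points of $D$ with all $t_j>0$. The vectors $t_j(U_wx_j-y(w))$ sum to zero. By admissibility, $w\in\Gamma(x_j)$ for some $j$. Lemma 1.1 now yields a point $w$ in all the sets $\Gamma(x)$. Taking $x=V_wz$ gives

$$\Psi(y(w),U_wV_wz-y(w))\ge0,\quad\forall z\in K.$$

The second argument is within $\vartheta$ of $\eta(z,y(w))$. Let $\vartheta\to0$ along a sequence for which the points $y(w)$ converge in $K$. By continuity, the limit solves (1.1). □

It remains to test the identity (1.3). The kernel $\eta(z,y)=(z-y)/2$ of [3, Example 2.1] satisfies it only in the weaker form

$$\eta(y+t\eta(z,y),y)=c\,t\,\eta(z,y),\tag{2.11}$$

with $c=\frac12$. By homogeneity, a factor $c>0$ does not affect the Minty argument in [3]. One might therefore expect Theorem 2.2 to hold at least for $c$ close to $1$. It does not.

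**Theorem 2.3** *For every $c\in(0,1)$ there are a closed annulus $K\subseteq R^2$, a $C^\infty$ matrix field $P$ on $K$ with $P^2=cP$, and a strongly monotone linear map $F$ with the following properties. The kernel $\eta(z,y)=P(y)(z-y)$ satisfies (2.11), the set $K$ is invex, $\Psi(x,d)=\langle Fx,d\rangle$ is $\eta$-pseudomonotone, and $S_{HS}=S_M=\emptyset$.*

*Proof* Identify $R^2$ with the complex plane. Choose $\varphi\in(0,\pi/6)$ so small that

$$c(1+\sin^2\varphi)\le\cos^2\varphi,\qquad\frac c{\cos\varphi}+\frac{1-c}2\le\cos\varphi.\tag{2.12}$$

Let $r_0=\frac12\sin\varphi$ and $K=\{y:r_0\le|y|\le1\}$. Choose a smooth $\beta:[r_0,1]\to[0,\pi/2)$ such that $r\cos\beta(r)\in[r_0,2r_0]$ for all $r$, and $r\cos\beta(r)=2r_0$ for $r\ge\frac12$. Such a function exists because the allowed values form an interval for each $r$. A partition of unity therefore glues the choices $0$ on $[r_0,2r_0)$, $\arccos(r_0/r)$ on $(r_0,\frac12)$, and $\arccos(2r_0/r)$ on $(2r_0,1]$.

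For $y\in K$ and $\beta=\beta(|y|)$, put

$$v=i\exp(i\beta)\frac y{|y|},\qquad\lambda=\exp(i\varphi)v,\qquad P(y)d=\frac{c\langle\lambda,d\rangle}{\cos\varphi}\,v.$$

Since $\langle\lambda,v\rangle=\cos\varphi$, we have $P^2=cP$, which gives (2.11).

Let $m=|y|\sin\beta$ and $h=|y|\cos\beta\in[r_0,\sin\varphi]$. Then $|y+tv|^2=h^2+(t-m)^2$, so $y+tv\in K$ for all $t$ in

$$J=[m-\cos\varphi,\ m+\cos\varphi].$$

If $|y|\ge\frac12$, then $h=\sin\varphi$; otherwise $m\le\frac12$. In both cases $m\le\cos\varphi$, so $0\in J$.

Put $A=-\langle\lambda,y\rangle=m\cos\varphi+h\sin\varphi>0$. For $z\in K$ we have $\eta(z,y)=tv$, where

$$cm-\frac{c(1-h\sin\varphi)}{\cos\varphi}\le t\le cm+\frac{c(1+h\sin\varphi)}{\cos\varphi}.$$

By (2.12), the upper bound is at most $m+\cos\varphi$. If $|y|\ge\frac12$, the lower bound equals $c(m-\cos\varphi)\ge m-\cos\varphi$. Otherwise it is at least $m-\frac{1-c}2-\frac c{\cos\varphi}\ge m-\cos\varphi$. Hence $t\in J$, and $K$ is invex.

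Let $Fx=\exp(-i\varphi)x$. Then $\langle Fx,x\rangle=|x|^2\cos\varphi$ and $\langle Fx,v\rangle=\langle\lambda,x\rangle$. Therefore

$$\langle Fx-Fy,\eta(x,y)\rangle=\frac{c\langle\lambda,x-y\rangle^2}{\cos\varphi}\ge0,$$

which implies $\eta$-pseudomonotonicity. Finally, let $z=y+sv$ with $0<s<\min\{A,\cos\varphi\}$. Then $z\in K$ and $\eta(z,y)=csv$, so

$$\Psi(y,\eta(z,y))=-csA<0,\qquad\Psi(z,-\eta(z,y))=cs(A-s\cos\varphi)>0.$$

Thus no $y\in K$ solves (1.1) or (1.2). □

## 3 Applications

We now pass to the bilevel problems of [3].

**(I) Bilevel problems without auxiliary convex sets.** Consider the following assumption on the data.

**(B)** The bifunctions $\Phi$ and $\Psi$ are admissible, $\Psi$ is $\eta$-pseudomonotone, and $\Psi(z,-\eta(z,\cdot))$ is preinvex on $K$ for each $z\in K$.

**Theorem 3.1** *Let $\eta$ be a projection kernel on $K$ satisfying (2.10), and assume (B). Then $\aleph_{HS}$ is nonempty and compact. If $\Phi$ is also $\eta$-pseudomonotone, then $\aleph_M=\aleph_{HS}$.*

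*Proof* We recall the argument of [3, Lemma 2.1]. Pseudomonotonicity gives $S_{HS}\subseteq S_M$. If $y\in S_M$, then (1.3) and homogeneity give $\Psi(y+t\eta(z,y),-\eta(z,y))\le0$ for $z\in K$ and $0<t<1$. Letting $t\to0$ and using suboddness, we obtain $y\in S_{HS}$.

The set $S=S_{HS}=S_M$ is compact, and it is nonempty by Theorem 2.2. It is invex, being an intersection of sublevel sets of preinvex functions. So $\eta$ is a projection kernel on $S$, with modulus at most $\omega$. Theorem 2.2 applied to $(S,\Phi)$ shows that the closed set $\aleph_{HS}$ is nonempty. The last assertion follows by applying the first paragraph to $(S,\Phi)$. □

**Remark 3.1** In the finite-dimensional setting of Remark 1.1, condition (2.10) holds automatically if $\eta(x,y)+\eta(y,x)=0$. Indeed, $P(y)(z-z')=\eta(y,z')-\eta(y,z)$ is then affine in $y$, so $P$ is Lipschitz.

**(II) The exact range of the existence theorem.**

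**Theorem 3.2** *Let $\omega_0:(0,\infty)\to(0,\infty)$ be any function. Consider all projection kernels on compact subsets of Banach spaces for which $\omega(t)=O(\omega_0(t))$ as $t\to0^+$. The following statements are equivalent:*

*(i) $\liminf_{t\to0^+}\omega_0(t)/\sqrt t=0$;*

*(ii) (HSBEP) is solvable for all these kernels and all data satisfying (B);*

*(iii) (MBEP) is solvable for all these kernels and all data satisfying (B) with $\Phi$ $\eta$-pseudomonotone.*

*In particular, for $\omega_0(t)=t^\theta$, solvability is guaranteed exactly when $\theta>\frac12$.*

*Proof* Statement (i) implies (2.10) for each of these kernels, so (ii) and (iii) follow from Theorem 3.1.

If (i) fails, then $\sqrt t=O(\omega_0(t))$, so the kernel of Theorem 2.1 belongs to the class. Take the zero bifunction at the lower level and the bifunction of Theorem 2.1 at the upper level. Then (B) holds, $\Phi$ is $\eta$-pseudomonotone, and $S_{HS}=S_M=K$. By Theorem 2.1(iii), $\aleph_{HS}=\aleph_M=\emptyset$. □

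The same choice of levels in Theorem 2.3 gives a finite-dimensional limit.

**Corollary 3.1** *For every $c\in(0,1)$ there are a compact invex set in $R^2$, a smooth kernel that is affine in its first argument and satisfies (2.11), and data satisfying (B) with $\Phi$ $\eta$-pseudomonotone, such that neither (HSBEP) nor (MBEP) has a solution.*

## References

1. Ben-El-Mechaiekh, H., Kryszewski, W.: Equilibria of set-valued maps on nonconvex domains. Trans. Am. Math. Soc. **349**, 4159–4179 (1997)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Chen, J.W., Wan, Z., Zou, Y.Z.: Bilevel invex equilibrium problems with applications. Optim. Lett. (2012). doi:10.1007/s11590-012-0588-z
4. Facchi, P., Ligabò, M.: Large-time limit of the quantum Zeno effect. arXiv:1702.04284 (2017)
5. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
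6. Guu, S.M., Li, J.: Vector variational-like inequalities with generalized bifunctions defined on nonconvex sets. Nonlinear Anal. **71**, 2847–2855 (2009)
7. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
8. Heikkilä, S., Slavík, A.: On summability, multipliability, product integrability and parallel translation. arXiv:1410.1845 (2014)
9. Kato, T.: Perturbation Theory for Linear Operators. Springer, Berlin (1966)
10. Latif, A., Ben-El-Mechaiekh, H.: Topological fixed point theory and applications to variational inequalities. Fixed Point Theory Appl. **2015**, 85 (2015)
11. Moudafi, A.: Proximal methods for a class of bilevel monotone equilibrium problems. J. Glob. Optim. **47**, 287–292 (2010)
12. Noor, M.A.: Invex equilibrium problems. J. Math. Anal. Appl. **302**, 463–475 (2005)
13. Sethuraman, J.: A constructive definition of Dirichlet priors. Stat. Sin. **4**, 639–650 (1994)
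14. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
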